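# Learning Strictly Deterministic Automata with an Error Bound Independent of the Example Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yokomori (1995) showed that strictly deterministic automata (SDAs) are learnable in the limit from positive data with polynomial update time and $O(m\ell)$ implicit prediction errors, where $m$ is the alphabet size and $\ell$ is the length of the longest example. This paper removes $\ell$ from the error bound. We give an algorithm that, supplied with any upper bound $N$ on the size of the target, learns every SDA from positive data with $O(\min\{m\ell,\ m^2N\log N\})$ errors. It is iterative and consistent, updates in polynomial time, and conjectures only subsets of the target language. Any learner with the last property makes $\Omega(m\min\{\ell,N\})$ errors when $m\ge2$ and $N\ge 4m$. Hence the bound $N$ is indispensable, and the dependence on it is optimal up to a logarithmic factor. When negative data are available, no size bound is needed: an SDA of size $n$ is learned with $O(m^2n\log n)$ errors, or as many equivalence queries. Thus SDAs are polynomial-time learnable in the limit in Pitt's original sense, even over a growing alphabet.

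**Keywords:** polynomial-time learnability in the limit, implicit prediction errors, strictly deterministic automata, marked codes

## 1. Introduction

Gold (1967) introduced learning in the limit and showed that positive data do not suffice for the regular languages. Angluin (1982) found large subclasses for which they do, with conjectures updated in polynomial time. Pitt (1989) pointed out that fast updates mean little unless wrong predictions are also rare, and he required their number to be polynomial in the size $n$ of the target. Deterministic finite automata do not meet this requirement, even with negative data (Angluin, 1990; Pitt, 1989).

Yokomori (1995) proved that, from positive data, the requirement fails for every class with an infinite descending chain of languages. He therefore allowed the error bound to depend also on the length $\ell$ of the longest example. His main theorem states that the *strictly deterministic automata* (SDAs), introduced by Tanida and Yokomori (1992), are learnable in this relaxed sense. The transitions of an SDA are labeled by strings, no two of which begin with the same letter. Over $m$ letters his algorithm LA makes $O(m\ell)$ errors, and it conjectures only subsets of the target language.

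Later work has enlarged or varied the class, while measuring efficiency by update time or by the relaxed criterion. Uemura and Sato (1999) treat reversible automata with string labels. Wakatsuki, Tomita and Yamada (2006) give a general method for extending a learnable class by finite sets of strings, and Wakatsuki and Tomita (2010) treat strict prefix transducers. To our knowledge, the bound $O(m\ell)$ for SDAs has not been improved, and it was not known whether SDAs over a growing alphabet meet Pitt's original requirement.

The dependence on $\ell$ is a real feature of LA. On the examples

$$c,\quad ac^{999},\quad ac^{998},\quad ac^{997},\quad\dots$$

it errs every time, although the target may be $\{a,c\}^*$, which has size 4. A learner who knows that the target is small knows that $ac^{999}$ is not a single label. In general, however, it does not know *where* a long string is to be cut, and a wrong cut may lead outside the target language. Trying all lengths for all labels takes time exponential in $m$.

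We give three polynomial-time rules, each of which finds cuts that are correct for *every* consistent target of size at most $N$. Our main combinatorial result is that a chain of label sets closed under these rules has length $O(m^2N\log N)$, however long the labels are. This yields a learner with $O(\min\{m\ell,m^2N\log N\})$ errors (Theorem 16), of which Yokomori's learner is the case $N=\infty$. A lower bound shows that, for a learner that stays inside the target, $m\ell$ cannot be improved without further information (Theorem 17). Finally, negative data can replace the size bound. This gives learnability in Pitt's original sense (Theorem 18), and removes $\ell$ from Yokomori's bound on equivalence queries with no added assumption (Corollary 19).

Several tools are borrowed. The assembly of an SDA from its labels is Yokomori's. Bounding errors by chains of closed sets is the method of the closure algorithm (see Helmbold, Sloan, & Warmuth, 1992). Folding is due to Stallings (1983). The proof of Lemma 3(4) resembles the classical bound for definite automata (Perles, Rabin, & Shamir, 1963). The argument behind our second rule is a finite form of the proof that marked morphisms are recognizable at aperiodic points (Berthé, Steiner, Thuswaldner, & Yassawi, 2019; Béal, Perrin, & Restivo, 2023).

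## 2. Definitions

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an alphabet of $m$ letters. We write $\lambda$ for the empty string, $|w|$ for the length of $w$, and $\rho^\omega$ for the infinite string $\rho\rho\cdots$. Logarithms are to base 2. A nonempty string is *primitive* if it is not a repetition of a shorter string. We use two standard facts (Lothaire, 1983), the first of which follows from the theorem of Fine and Wilf.

- **(W1)** If $\rho^\omega$ and $\sigma^\omega$ agree on their first $|\rho|+|\sigma|$ letters, then they are equal. If moreover $\rho$ and $\sigma$ are primitive, then $\rho=\sigma$.
- **(W2)** If $\sigma$ is primitive, and deleting the first $i$ letters or the first $j$ letters of $\sigma^\omega$ gives the same string, then $i\equiv j\pmod{|\sigma|}$.

A *marked code* is a set $T$ of nonempty strings with distinct first letters; Yokomori calls this the strict prefix property. Let $I(T)$ be the set of these letters, and let $t_a$ be the member of $T$ beginning with $a$. Factorization over $T$ is unique and is determined from left to right. In particular,

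$$x,\ xy\in T^*\ \Longrightarrow\ y\in T^*. \tag{1}$$

For marked codes we write $T\preceq T'$ if $T\subseteq T'^*$. In that case $I(T)\subseteq I(T')$, and $t'_a$ is a prefix of $t_a$ for every $a\in I(T)$. We write $T\prec T'$ if also $T\neq T'$.

**LEMMA 1** *Every chain $T_0\prec T_1\prec\cdots$ of marked codes is finite. If all its strings have length at most $\ell$, it has at most $m\ell$ steps.*

**Proof:** At most $m$ steps enlarge $I(T_i)$, and every other step reduces the total length of the strings. For the second claim, count $|t_a|$ as $\ell+1$ when $a\notin I(T)$. Then $\sum_{a\in\Sigma}|t_a|$ lies between $m$ and $m(\ell+1)$ and decreases at every step. ■

### 2.2. Polynomial-time Learning in the Limit

A *positive presentation* of a language $L$ is an infinite sequence listing exactly the members of $L$. A *complete presentation* lists all strings, each marked as belonging or not belonging to $L$. A learner starts with a conjecture $M_0$ and outputs $M_i$ after the $i$-th example. It *learns $L$ in the limit* if, on every presentation, the conjectures are eventually one fixed acceptor of $L$. It makes an *implicit error of prediction*, or simply an *error*, whenever $M_{i-1}$ misclassifies the $i$-th example.

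A learner is *consistent* if $M_i$ agrees with the first $i$ examples. It is *iterative* if $M_i$ is computed from $M_{i-1}$ and the $i$-th example alone. It obeys the *subset requirement* if $L(M_i)\subseteq L$ for all $i$. Its *update time is polynomial* if it is bounded by a polynomial in the target size $n$ and the total length of the examples read.

**Definition 1** (Pitt, 1989) A class is *polynomial-time learnable in the limit* if some learner, whose conjectures lie in the class, learns it from complete presentations with polynomial update time and a number of errors polynomial in $n$.

**Definition 2** (Yokomori, 1995) A class is *polynomial-time learnable in the limit from positive data in the strict sense* if some learner, whose conjectures lie in the class, learns it from positive presentations with polynomial update time, obeys the subset requirement, and makes a number of errors polynomial in $n$ and $\ell$. Here $\ell$ is the length of the longest example so far.

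Both definitions prevent a learner from avoiding errors by conjecturing $\Sigma^*$ while it waits for more data.

### 2.3. Strictly Deterministic Automata and Hubs

**Definition 3** An *SDA* $M$ consists of a finite set of states, an initial state, a set of final states, and transitions labeled by the members of a marked code $T$, where each member labels exactly one transition. The language $L(M)$ consists of the strings spelled by paths from the initial state to a final state. The *size* of $M$ is $\sum_{t\in T}(|t|+1)$.

Most of our work concerns the label set, which we represent letter by letter. A *graph* will mean a finite, strongly connected directed graph whose edges are labeled by letters, with a distinguished node $o$, the *root*. A *morphism* of graphs is a map of nodes that preserves the root and the labeled edges.

**Definition 4** A *hub* is a graph in which the edges leaving the root have distinct labels and every other node has exactly one outgoing edge.

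In a hub, $p\cdot w$ denotes the end of the path from $p$ that spells $w$, if there is one. Otherwise the path is *blocked* at the node where the next letter cannot be read. The paths from the root to its first return spell a marked code $T$, the *code* of the hub, and $o\cdot w=o$ if and only if $w\in T^*$. A hub with $k$ nodes has at most $k+m-1$ edges.

The *flower* $F(S)$ of a finite set $S$ of strings has one cycle through the root for each nonempty member of $S$, the cycles being otherwise disjoint. For a marked code $T$, the flower $F(T)$ is a hub. We name its root $\lambda$ and its other nodes by the nonempty proper prefixes of the members of $T$. If $S\subseteq T^*$, there is a morphism $F(S)\to F(T)$. For $T\preceq T'$, the morphism $F(T)\to F(T')$ is $s\mapsto o\cdot s$.

An equivalence $\theta$ on the nodes of a graph is a *congruence* if, for all edges $(p,a,p')$ and $(q,c,q')$ with $p\,\theta\,q$,

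- $a=c$ implies $p'\,\theta\,q'$, and
- $a\ne c$ implies $p\,\theta\,o$.

The quotient by a congruence is a hub, and the kernel of any morphism into a hub is a congruence. The least congruence containing given pairs is found in polynomial time by merging classes until both conditions hold.

Let $\mathrm{hull}(S)$ be the code of the quotient of $F(S)$ by its least congruence. It plays the role of Yokomori's procedure UPDATE.

**LEMMA 2** *Let $H=\mathrm{hull}(S)$. Then $S\subseteq H^*$, and every member of $H$ is used in factorizing some member of $S$. If $X$ is a marked code with $S\subseteq X^*$, then $H\preceq X$.*

**Proof:** The cycles of $F(S)$ map to closed paths at the root of the quotient, and these paths cover all its edges. This gives the first two claims. The kernel of $F(S)\to F(X)$ is a congruence, so this morphism factors through the quotient. This gives the last claim. ■

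Suppose that a hub has nodes $p\neq q$ with $p\cdot a=q\cdot a$ for some letter $a$. Identifying $p$ with $q$ is called a *fold*. One of the two is not the root and has no other outgoing edge. Hence the result is a hub with one node fewer, and with the same letters leaving the root.

A hub that admits no fold is *reversible*. In such a hub, $p\cdot w=q\cdot w$ implies $p=q$. Its code $B$ therefore satisfies

$$xy,\ y\in B^*\ \Longrightarrow\ x\in B^*. \tag{2}$$

Folding a hub as long as possible gives its *core*. A morphism into a reversible hub factors through every fold, and so through the core. In particular, the core does not depend on the order of the folds.

Let $\overline T$ be the code of the core of $F(T)$. Then $T\preceq\overline T$ and $I(\overline T)=I(T)$. By the factoring property, $T\preceq T'$ implies $\overline T\preceq\overline{T'}$.

### 2.4. Characterization Results on Forced Cuts

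Fix an integer $N\ge2$. A marked code $X$ is *small* if $F(X)$ has at most $N$ nodes. The label set of an SDA of size at most $N$ is small.

**Definition 5** A node $s$ of $F(T)$ is *forced* if $s\in X^*$ for every small marked code $X$ with $T\preceq X$.

Our first source of forced nodes is a sequence of congruences on $F(T)$. Let $\theta_0$ be the kernel of the morphism onto the core. Let $\theta_{j+1}$ be the least congruence containing all pairs

$$(p\cdot a,\ q\cdot a),\qquad\text{where } p\,\theta_j\,q,\ a\in\Sigma,\text{ and both nodes are defined.}$$

**LEMMA 3** *Let $T$ be a marked code.*

1. *We have $\theta_{j+1}\subseteq\theta_j$, and $\theta_{j+1}$ has at most $m-1$ more classes than $\theta_j$.*
2. *If $p\,\theta_0\,q$, and two paths spelling the same string of length $N$ end at $p$ and $q$, then $p\,\theta_N\,q$.*
3. *If $T\preceq T'$, the morphism $F(T)\to F(T')$ maps $\theta_j$-equivalent nodes to $\theta_j$-equivalent nodes.*
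4. *If $T$ is small, then $\theta_N$ is the identity.*

**Proof:** (1) The congruence $\theta_j$ contains the pairs that generate $\theta_{j+1}$. For the count we may assume $T\ne\emptyset$, so that every node is the end of an edge. The $\theta_{j+1}$-class of the end of an edge is determined by the image of that edge in the hub $F(T)/\theta_j$. If this hub has $k$ nodes, it has at most $k+m-1$ edges.

(2) The core is reversible, so the two paths start at $\theta_0$-equivalent nodes. By induction, they are at $\theta_j$-equivalent nodes after $j$ letters.

(3) For $j=0$ this is the factoring property of the core. Suppose it holds for $j$. The inverse image of the congruence $\theta_{j+1}$ of $F(T')$ is then a congruence on $F(T)$ that contains the generating pairs. So it holds for $j+1$.

(4) Let $F(T)=Y_k\to Y_{k-1}\to\cdots\to Y_0$ be a sequence of folds ending in the core. Then $k<N$. We show by induction on $j\le k$ that $\theta_j$ is contained in the kernel of $F(T)\to Y_j$. This is clear for $j=0$.

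Let $j<k$ and $p\,\theta_j\,q$, with $p\cdot a$ and $q\cdot a$ defined. The images of $p$ and $q$ in $Y_{j+1}$ are either equal or are the two nodes identified by the fold $Y_{j+1}\to Y_j$. In the second case one of them has a single outgoing edge, so $a$ is the letter of that fold. In both cases $p\cdot a$ and $q\cdot a$ have the same image in $Y_{j+1}$. The kernel of $F(T)\to Y_{j+1}$ is a congruence, so it contains $\theta_{j+1}$.

Thus $\theta_k$ is the identity, and so is $\theta_N$. ■

Let $\Lambda=\mathrm{lcm}(1,\dots,N)$. By a *power* we always mean a string $\rho^N$ with $1\le|\rho|\le N^2$. A string is *power-free* if none of its substrings is a power. Each of the following rules reports a node of $F(T)$ other than the root.

- **(R1)** If $s\neq o$ and $s\,\theta_N\,o$, report $s$.
- **(R2)** Suppose that $xuy$ and $x'uy'$ are members of $T$, possibly the same, where $u$ is power-free, $|u|=N^3$ and $y\ne y'$. Let $z$ be the longest common prefix of $y$ and $y'$. Report $xuz$ if $z\neq y$, and $x'uz$ otherwise.
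- **(R3)** Suppose that $x\rho^N$ is a prefix of some $t\in T$, where $1\le|\rho|\le N^2$. Follow $x\rho^\omega$ from the root of $F(T)$ for $|t|+\Lambda|\rho|$ letters, or until the path is blocked. If the node reached is not the root, report it.

**LEMMA 4** *Every reported node is forced.*

**Proof:** Let $X$ be small with $T\preceq X$. We show that the morphism $F(T)\to F(X)$ sends the reported node to the root. For (R1) this follows from Lemma 3(3) and 3(4).

For (R2), we first claim that $o\cdot xu=o\cdot x'u$ in $F(X)$. Suppose not. Let $P_i$ be the pair of nodes reached from $(o\cdot x,\ o\cdot x')$ by the first $i$ letters of $u$. Each $P_i$ consists of two distinct nodes, so one of them is not the root. Hence $P_i$ determines the next letter and $P_{i+1}$. Now $P_i=P_j$ for some $i<j\le N^2$, so $u$ has period $j-i$ after its first $i$ letters. Since $i+N(j-i)\le N^3$, the string $u$ contains a power. This contradiction proves the claim.

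It follows that $o\cdot xuz=o\cdot x'uz$. If $z$ equals $y$ or $y'$, this node is the root because $T\subseteq X^*$. Otherwise two different letters can be read from it, and again it is the root.

For (R3), two of the $N+1$ nodes $o\cdot x\rho^i$ $(0\le i\le N)$ of $F(X)$ coincide. Therefore the path of $x\rho^\omega$ in $F(X)$ is never blocked, and from time $|x\rho^N|$ on it has period $\Lambda|\rho|$.

Suppose that the path in $F(T)$ is blocked at $s\ne o$. Then two different letters can be read from the image of $s$, namely the letter leaving $s$ and the next letter of $x\rho^\omega$. So the image is the root. If the path is not blocked, then $t$ is a prefix of $x\rho^\omega$. The path in $F(X)$ is then at the root at time $|t|\ge|x\rho^N|$, and hence also at time $|t|+\Lambda|\rho|$. ■

**Definition 6** A marked code is *saturated* if no rule reports a node.

Taking $X=T$ in Lemma 4 shows that every small code is saturated. A saturated code may nevertheless contain very long strings.

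**Example 1** Let $T=\{ac^k,c\}$ with $k>N$. The core has one node. For $j\le N$, the congruence $\theta_j$ has the singleton classes $a,ac,\dots,ac^{j-1}$ and one further class. So (R1) reports $ac^N$. For $T=\{a^k\}$ with $k>N$, the flower is reversible and (R1) reports nothing. Here (R3) reports $a^{\Lambda\bmod k}$, unless $k$ divides $\Lambda$. □

## 3. Learning Strictly Deterministic Automata

### 3.1. The Learning Algorithm LA(N)

The algorithm has a parameter $N\in\{2,3,\dots\}\cup\{\infty\}$. For $N=\infty$, every marked code counts as small. After an error, the algorithm refines its labels so that they parse the new example. It then makes the cuts reported by the rules, and rebuilds the automaton.

**(1) SATURATE**

```
Procedure SATURATE(T):
    while T is not small and one of (R1)-(R3) reports a node s do
        T := hull(T ∪ {s}) ;
    return T
```

**LEMMA 5** *SATURATE$(T)$ halts and returns a marked code $T'\succeq T$, which is saturated if $N<\infty$. Every member of $T'$ is used in factorizing some member of $T$. If $X$ is small and $T\preceq X$, then $T'\preceq X$.*

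**Proof:** A reported $s$ is not in $T^*$, so each iteration strictly increases $T$. The loop therefore halts by Lemma 1. Since $s$ is a prefix of some $t\in T$, its factorization over the new code is an initial part of that of $t$. The remaining claims follow by applying Lemmas 2 and 4 at each iteration. ■

**(2) CONSTRUCT**

This procedure combines Yokomori's REFINE, PARSE and CONSTRUCT. Its input is an SDA $M$ with label set $T$, a string $w$, and a marked code $T'$ with $T\cup\{w\}\subseteq T'^*$.

```
Procedure CONSTRUCT(M, w, T'):
    subdivide each transition of M according to the factorization
        of its label over T' ;
    attach to the initial state a new path that follows the
        factorization of w over T', and make its last state final ;
    for each t in T', identify all transitions labeled t,
        by identifying their sources and identifying their targets ;
    return the result (a merged state is final if one of its parts is)
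```

If $w=\lambda$, the new path is empty and the initial state becomes final.

**[Learning algorithm LA(N)]**

```
let M_0 have one non-final state and no transitions ;  T_0 := ∅ ;
for i = 1, 2, ... do
    read the next positive example w_i ;
    if w_i ∈ L(M_{i-1}) then
        T_i := T_{i-1} ;  M_i := M_{i-1}
    else
        T_i := SATURATE(hull(T_{i-1} ∪ {w_i})) ;
        M_i := CONSTRUCT(M_{i-1}, w_i, T_i) ;
    output M_i
```

### 3.2. Correctness of LA(N)

By Lemmas 2 and 5, every member of $T_i$ is used in factorizing some member of $T_{i-1}\cup\{w_i\}$. Hence $M_i$ is an SDA whose label set is exactly $T_i$, and every label is a substring of an example. By construction,

$$T_{i-1}\preceq T_i\qquad\text{and}\qquad L(M_{i-1})\cup\{w_i\}\subseteq L(M_i).$$

So LA($N$) is consistent. It is iterative because $T_{i-1}$ can be read off from $M_{i-1}$.

**LEMMA 6** *If all examples belong to $L(M_*)$, where $M_*$ is an SDA of size at most $N$, then $L(M_i)\subseteq L(M_*)$ for all $i$.*

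**Proof:** Let $X$ be the label set of $M_*$. All examples lie in $X^*$, so $T_i\preceq X$ for all $i$ by Lemmas 2 and 5.

We construct by induction a map $h$ from the states of $M_i$ to those of $M_*$ with two properties. First, $h$ preserves the initial state and sends final states to final states. Second, for each transition $(p,t,q)$, some path of $M_*$ from $h(p)$ to $h(q)$ spells $t$. Such a map gives the inclusion, and it exists for $M_0$.

Consider a call of CONSTRUCT. Since $T_i\preceq X$ and factorization over $X$ is unique, a path of $M_*$ that spells a product of members of $T_i$ splits into paths that spell the factors. So $h$ extends to the subdivision states. Using the accepting path of $w_i$, it also extends to the new path.

Two paths of $M_*$ that spell the same nonempty string have the same sequence of labels, and hence are the same path. Therefore $h$ agrees on any two states that are identified, and it passes to $M_i$. ■

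**LEMMA 7** *On any sequence of strings, LA($N$) makes at most $4m+1$ errors after which the label set is unchanged.*

**Proof:** Give weight 2 to each non-final state and weight 1 to each final state. The total weight starts at 2 and is always at least 1.

Consider an update from $M$ to $M'$, with label sets $T$ and $T'$, and let $k=|I(T')|-|I(T)|$. Call a state of $M'$ *new* if it contains no state of $M$. We claim that at most $2k$ states are new.

Each subdivision state, and each inner state of the attached path, is the source of a transition labeled by some $t'_a$. If $a\in I(T)$, it is identified with the old source of $t_a$. So these states give at most $k$ new states.

If the attached path is nonempty, its last state is the target of some $t'_c$. If $c\in I(T)$, this state is identified with the target of the first piece of $t_c$, which is an old state or a subdivision state. If $c\notin I(T)$, then $k\ge1$ and at most one more new state arises. This proves the claim.

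The weight thus rises by at most $4k$ in this update, and by at most $4m$ over the whole run. If $T'=T$, then $M'$ arises from $M$ by identifying states and making states final. The language changes, so the weight falls. ■

**THEOREM 8** *LA($N$) learns every SDA of size at most $N$ in the limit from positive data.*

**Proof:** By Lemmas 1 and 7 there are finitely many errors. After the last one the conjecture is constant and accepts every example. By Lemma 6 it accepts nothing else. ■

### 3.3. Time Analysis of LA(N)

**[1] Time for Updating Conjectures**

**THEOREM 9** *The update time of LA($N$) is bounded by a polynomial in $m$ and $\ell$ that does not depend on $N$.*

**Proof:** Every code that occurs has at most $m$ strings, each of length at most $\ell$. So hulls and CONSTRUCT take polynomial time, and SATURATE iterates at most $m\ell$ times by Lemma 1. The rules are tested only on codes that are not small, and then $N\le m\ell$.

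Rule (R1) needs a core and $N$ congruences. Rules (R2) and (R3) have polynomially many instances, given by positions in the labels. In (R3), once $x$ has been read, the pair consisting of the current node and the position in $\rho$ evolves by a partial map on a set of polynomial size. Since $\Lambda\le N!$ has $O(N\log N)$ bits, the required iterate of this map is found by repeated squaring. If the path is blocked, this happens before any pair repeats, so it is found by direct simulation. ■

**[2] A Bound on the Number of Implicit Prediction Errors**

Let $N$ be finite, and fix a chain $T_0\prec T_1\prec\cdots\prec T_r$ of saturated codes. We bound $r$ without reference to any target. For a step $T\prec T'$ of the chain, put $B=\overline T$ and $B'=\overline{T'}$, with members $b_a$ and $b'_a$. Recall that $B\preceq B'$.

Call a string *long* if its length is at least $N^3$, and *short* otherwise. The step is *plain* if $B=B'$. It is *major* if one of the following holds.

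- **(M1)** $I(B)\ne I(B')$.
- **(M2)** Some $b_a$ is long and $b'_a$ is short.
- **(M3)** Some $b_a$ contains a power and $b'_a$ is power-free.
- **(M4)** Some $b_a$ is short and differs from $b'_a$.

A step that is neither plain nor major is *periodic*. We count the major and the periodic steps directly, and the plain steps by a potential.

When (M1) fails, let $C=\{a\in I(B): b_a\neq b'_a\}$. For $a\in C$, the factorization of $b_a$ over $B'$ begins with $b'_a$ and has at least two factors. We separate the last factor and write

$$b_a=z_a\,b'_{\pi(a)},\qquad z_a\in b'_aB'^* . \tag{3}$$

Here $z_a\notin B^*$, since it is a nonempty proper prefix of $b_a$. Also $\pi(a)\in C$, for otherwise $b'_{\pi(a)}\in B$, and (2) would give $z_a\in B^*$.

**LEMMA 10** *There are at most $3m(1+\log N)$ major steps.*

**Proof:** Along the chain, $I(B)$ only grows and each $b_a$ is only replaced by prefixes of itself. So each of (M1), (M2) and (M3) occurs at most $m$ times. Put

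$$\Psi=\sum_{a\in\Sigma}\log\min\{|b_a|,N^3\},$$

where $|b_a|=\infty$ for $a\notin I(B)$. This quantity never increases and lies between $0$ and $3m\log N$.

Consider a step that satisfies (M4) but neither (M1) nor (M2). If $a\in C$ and $b_a$ is short, then $b'_{\pi(a)}$ is short, and hence so is $b_{\pi(a)}$. Thus $\pi$ has a cycle $Z$ consisting of letters $a$ with $b_a$ short. For $a\in Z$, equation (3) gives

$$|b_a|\ \ge\ |b'_a|+|b'_{\pi(a)}|\ \ge\ 2\sqrt{|b'_a|\,|b'_{\pi(a)}|}.$$

Multiplying over $Z$ gives $\prod_{a\in Z}|b_a|\ge2\prod_{a\in Z}|b'_a|$. So $\Psi$ falls by at least 1. ■

In a periodic step, $C$ is nonempty and $b'_a$ is long for every $a\in C$. The next lemma shows that such a step changes $B$ only inside periodic parts of its strings.

**LEMMA 11** *Let $T\prec T'$ be a periodic step.*

1. *For every $a\in C$, the string $b'_a$ contains a power.*
2. *Let $a\in C$, and let $x\rho^N$ be a prefix of $b'_a$, where $1\le|\rho|\le N^2$. Then $b_a$ is a prefix of $x\rho^\omega$. Moreover $x\rho^\omega=z_a\sigma^\omega$, where $|\sigma|=|\rho|$ and $b'_{\pi(a)}$ is a prefix of $\sigma^\omega$.*
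3. *Let $d\in C$, and let $b'_d$ be a prefix of $\sigma^\omega$, where $1\le|\sigma|\le N^2$. Then the path of $\sigma^\omega$ from the root of $F(T)$ is never blocked, and $\sigma^\Lambda\in B^*$.*

**Proof:** (1) Let $d=\pi(a)$, and write $t_a=b_ay=z_ab'_dy$ and $t_d=b'_dy'$. By equation (1), $y\in B^*$. If $y=y'$, then equation (2) gives $b'_d\in B^*$. This is impossible, since $b'_d$ is a nonempty proper prefix of $b_d$. So $y\neq y'$.

Rule (R2) reports nothing for $T$, so the last $N^3$ letters of $b'_d$ contain a power. Hence $b_a$ contains one. Since (M3) fails, so does $b'_a$.

(2) The string $x\rho^N$ is a prefix of $t_a$. If $t_a$ were not a prefix of $x\rho^\omega$, the path in (R3) would be blocked inside $t_a$, and a node would be reported. So $t_a$, and with it $b_a$, is a prefix of $x\rho^\omega$. The rest follows from equation (3), because $|z_a|\ge|b'_a|\ge|x|$.

(3) Since $b'_d$ is long, it has the prefix $\sigma^N$. We may therefore apply part 2, with $x=\lambda$, successively to $d,\pi(d),\pi^2(d),\dots$. This gives

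$$\sigma^\omega=z_d\,z_{\pi(d)}\,z_{\pi^2(d)}\cdots,$$

an infinite product of members of $B'$. Consequently, every prefix of $\sigma^\omega$ that lies in $T^*\subseteq B'^*$ is followed by a letter of $I(B')=I(T)$. So the path of $\sigma^\omega$ in $F(T)$ is not blocked at the root.

Rule (R3), applied to the prefix $\sigma^N$ of $t_d$, reports nothing. Hence the path continues for $|t_d|+\Lambda|\sigma|$ letters, and it is at the root both at that time and at time $|t_d|$. It therefore repeats forever. Finally, $\sigma^\Lambda t_d\in T^*\subseteq B^*$, and equation (2) gives $\sigma^\Lambda\in B^*$. ■

**LEMMA 12** *There are at most $m^2+mN$ periodic steps.*

**Proof:** For each periodic step choose $a\in C$, and put $d=\pi(a)$ and $c=\pi(d)$. Apply Lemma 11(1) and 11(2) to $a$, and then Lemma 11(2) to $d$. We obtain primitive strings $\sigma_d$ and $\sigma_c$, of length at most $N^2$, such that $b'_d$ is a prefix of $\sigma_d^\omega$, $b'_c$ is a prefix of $\sigma_c^\omega$, and

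$$\sigma_d^\omega=z_d\,\sigma_c^\omega .$$

All long strings with a given first letter in the codes $\overline{T_0},\dots,\overline{T_r}$ share their first $N^3\ge2N^2$ letters. By (W1), the strings $\sigma_d$ and $\sigma_c$ therefore depend only on the letters $d$ and $c$, and not on the step.

Say that a code $D$ *links* $(d,c)$ if $\sigma_d^\omega=z\sigma_c^\omega$ for some $z\in D^*$. Then $B'$ links $(d,c)$, and so do all later codes $\overline{T_i}$. Hence there are at most $m^2$ periodic steps in which $B$ does not link the chosen pair.

In any other periodic step, let $z\in B^*$ witness the link, and write $\sigma=\sigma_d$. The strings $z$ and $z_d$ are prefixes of $\sigma^\omega$. They are distinct because $z_d\notin B^*$, and their lengths are congruent modulo $|\sigma|$ by (W2). So for some $k\ge1$ we have $z_d=\sigma^kz$ or $z=\sigma^kz_d$.

Both $z$ and $z_d$ lie in $B'^*$, so $\sigma^k\in B'^*$ by equation (2). On the other hand $\sigma^k\notin B^*$. Otherwise $z_d\in B^*$ would follow, directly in the first case and by equation (1) in the second. Thus the set

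$$E_d=\{k\ge0:\sigma_d^k\in B^*\}$$

grows strictly in this step.

This set is closed under sums and, by equation (1), under non-negative differences. It contains $\Lambda$ by Lemma 11(3). So it consists of the multiples of a divisor of $\Lambda$, and each growth replaces this divisor by a proper divisor of it. The set never shrinks along the chain. Counted with multiplicity, $\Lambda$ has one prime factor for each prime power up to $N$, and so at most $N$ in all. Hence each letter $d$ accounts for at most $N$ such steps. ■

A *seam* of $T$ is a node of $F(T)$ in the $\theta_0$-class of the root. Thus a node $o\cdot w$ is a seam if and only if $w\in\overline T^{\,*}$. Let $\Phi(T)$ be the number of $\theta_N$-classes into which the seams fall. By Lemma 3(1),

$$1\le\Phi(T)\le1+(m-1)N. \tag{4}$$

**LEMMA 13** *In a plain step $\Phi(T')<\Phi(T)$, and in a periodic step $\Phi(T')\le\Phi(T)$.*

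**Proof:** Let $f:F(T)\to F(T')$ be the morphism. By Lemma 3(3), it induces a map $\hat f$ from the $\theta_N$-classes of seams of $T$ to those of $T'$. In both kinds of step $I(T)=I(T')$. So every node $s$ of $F(T')$, read as a string, is also a node of $F(T)$, and $f(s)=s$.

*Plain step.* Every seam of $T'$ lies in $B'^*=B^*$, and so is a seam of $T$. Hence $\hat f$ is surjective. Choose $a$ with $t'_a\ne t_a$. Then $t'_a\in B^*$ is a seam of $T$ other than the root, and $f$ sends it to the root. It is not $\theta_N$-equivalent to the root, since (R1) reports nothing for $T$. Hence $\hat f$ is not injective.

*Periodic step.* We show that $\hat f$ is surjective. Let $s$ be a seam of $T'$. If $s\in B^*$, it is a seam of $T$, and we are done.

Otherwise, since $s$ is a prefix of a member of $T\subseteq B^*$, we can write $s=s_0s_1$, where $s_0\in B^*$ and $s_1$ is a nonempty proper prefix of some $b_a$. Put $b_a=s_1s_2$. By equation (1), both $s_1$ and $s_2$ lie in $B'^*$. So $a\in C$, the string $s_1$ begins with $b'_a$, and the last factor of $s_2$ over $B'$ is $b'_{\pi(a)}$.

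Let $b'_d$ be the first factor of $s_2$ with $d\in C$, and let $v$ be the product of the factors before it. These factors belong to $B$, so $v\in B^*$.

By Lemma 11(1) and 11(2), the string $b'_a$ has a prefix $x\rho^N$, with $1\le|\rho|\le N^2$, such that $b_a$ is a prefix of $x\rho^\omega$. Hence

$$x\rho^\omega=s_1v\,\sigma^\omega,$$

where $|\sigma|=|\rho|$ and $b'_d$ is a prefix of $\sigma^\omega$. Let $u$ consist of the last $N$ letters of $s_1$. These letters lie after $x$, so $uv\sigma^\omega$ has period $|\sigma|$. For a large multiple $k$ of $\Lambda$ we can therefore write $\sigma^k=wuv$.

By Lemma 11(3), we have $\sigma^k\in B^*$, and the node $p=o\cdot wu$ of $F(T)$ is defined. Equation (2) gives $wu\in B^*$, so $p$ is a seam of $T$. Now $f(p)$ and $s$ are both seams of $T'$, and each is the end of a path spelling $u$. By Lemma 3(2) they are $\theta_N$-equivalent. So the class of $s$ is in the image of $\hat f$. ■

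**THEOREM 14** *Every chain $T_0\prec\cdots\prec T_r$ of saturated codes satisfies $r\le9m^2N\log N$.*

**Proof:** Let $K\le3m(1+\log N)$ be the number of major steps. They divide the chain into at most $K+1$ stretches. By (4) and Lemma 13, each stretch has at most $(m-1)N$ plain steps. With Lemma 12 we obtain

$$
\begin{aligned}
r&\le(K+1)(m-1)N+K+m^2+mN\\
&\le KmN+2mN+m^2\\
&\le m^2N(6+3\log N)\ \le\ 9m^2N\log N .
\end{aligned}
$$

■

For finite $N$, all label sets of LA($N$) are saturated. So Lemmas 1 and 7 and Theorem 14 give the following bound. It holds whether or not $N$ is a correct size bound, which will matter in Section 3.4.

**COROLLARY 15** *On any sequence of strings, LA($N$) makes at most $4m+1+\min\{m\ell,\ 9m^2N\log N\}$ errors.*

Together with Lemma 6 and Theorems 8 and 9, this proves the main result.

**THEOREM 16** *For every $N\in\{2,3,\dots\}\cup\{\infty\}$, the algorithm LA($N$) learns every SDA of size at most $N$ in the limit from positive data. It is iterative and consistent, its conjectures are SDAs that obey the subset requirement, and its update time is polynomial in $m$ and $\ell$. The number of its implicit errors of prediction is at most*

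$$4m+1+\min\{\,m\ell,\ 9m^2N\log N\,\}.$$

The case $N=\infty$ is Yokomori's theorem that SDAs satisfy Definition 2. For every finite $N$, the number of errors stays bounded as the examples grow.

**[3] A Lower Bound**

The next argument is a quantitative form of Yokomori's descending chain argument.

**THEOREM 17** *Let $m\ge2$, $\ell\ge1$ and $2m\le N\le\infty$. Suppose that a learner obeys the subset requirement on all positive presentations of SDAs of size at most $N$. Then, on some sequence of examples of length at most $\ell$ from a target of size $2m$, it makes at least $(m-1)\min\{\ell,N-2m+1\}$ errors.*

**Proof:** Let $\Sigma=\{c,a_1,\dots,a_{m-1}\}$ and $k=\min\{\ell,N-2m+1\}$. The target is $\Sigma^*$. Present $c$, and then, for $i=1,\dots,m-1$ in turn, present $a_ic^{k-1},a_ic^{k-2},\dots,a_i$.

After the first example, the conjecture must be contained in $c^*$. After the example $a_ic^j$, all examples so far belong to

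$$L_{i,j}=\{c,a_1,\dots,a_{i-1},a_ic^j\}^*.$$

This language has a one-state SDA of size $2i+j+2\le N$, so the conjecture must be contained in it. In each case the next example lies outside the language just named. Hence all $(m-1)k$ examples after the first cause errors. ■

For $N=\infty$, this shows that the bound $O(m\ell)$ is optimal under Definition 2, so some further information is needed to improve it. For finite $N\ge4m$, Theorem 16 is within a factor $O(m\log N)$ of the optimum, even among learners with unlimited time.

### 3.4. Negative Data, Queries and Random Examples

When negative examples are available, a size bound can be found by doubling.

**THEOREM 18** *SDAs are polynomial-time learnable in the limit in the sense of Definition 1. More precisely, there is a consistent learner with polynomial update time, given no information about the target, whose conjectures are SDAs and which makes $O(m^2n\log n)$ errors on every complete presentation of an SDA of size $n\ge2$.*

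**Proof:** The learner stores the data and keeps a number $N$, initially 2. After each example, it computes the conjecture of LA($N$) on the positive examples so far. As long as this conjecture accepts a stored negative example, it doubles $N$ and computes the conjecture again.

By Lemma 6, no doubling occurs once $N\ge n$. So $N<2n$ throughout, and the update time is polynomial by Theorem 9.

Each error on a negative example causes a doubling. Each error on a positive example is an error of LA($N$), for the current $N$, on the sequence of positive examples. By Corollary 15, the total number of errors is at most

$$\sum_{\substack{N=2,4,8,\dots\\ N<2n}}\bigl(4m+2+9m^2N\log N\bigr)=O(m^2n\log n).$$

The conjecture is always consistent and changes only after an error. After the last error it therefore agrees with the whole presentation. ■

Only letters that occur in the target appear in positive examples. So $m$ may be taken to be the number of these letters, which is at most $n$. The bound is then $O(n^3\log n)$ over any alphabet.

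We can now strengthen both parts of Corollary 17 of Yokomori (1995).

**COROLLARY 19** *SDAs of size $n$ are learnable in polynomial time from $O(m^2n\log n)$ equivalence queries, each of which is an SDA. Given a size bound $N$, they are PAC-learnable in polynomial time from $O\bigl((m^2N\log N+\log(1/\delta))/\varepsilon\bigr)$ positive examples, with no error on negative strings. Neither number depends on the lengths of the examples.*

**Proof:** For the first claim, submit the conjectures of the learner of Theorem 18 as queries, and give it the counterexamples as data. Each counterexample is an error.

For the second, let $E=4m+1+9m^2N\log N$. Run LA($N$) on $s=\lceil(2E+8\ln(1/\delta))/\varepsilon\rceil$ independent positive examples. Call a conjecture *bad* if it rejects a random positive example with probability greater than $\varepsilon$. Let $Z_i=1$ if $M_{i-1}$ is not bad or rejects $w_i$, and let $Z_i=0$ otherwise. Given the past, $Z_i=1$ with probability at least $\varepsilon$.

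The conjectured languages increase. So if $M_s$ is bad, then all earlier conjectures are bad, and $\sum_i Z_i\le E\le\varepsilon s/2$. By the Chernoff bound, this has probability at most $e^{-\varepsilon s/8}\le\delta$. By Lemma 6, $M_s$ accepts no negative string. ■

## 4. Conclusions

We have shown that the length of the examples can be removed from the error bound for strictly deterministic automata. A bound $N$ on the size of the target suffices for $O(m^2N\log N)$ errors from positive data, with the subset requirement and iterative consistency preserved. Negative data suffice for $O(m^2n\log n)$ errors, so SDAs satisfy Pitt's original definition. With neither resource, Yokomori's bound $O(m\ell)$ is optimal in the strict sense.

Two questions remain open. The upper and lower bounds of Theorems 16 and 17 differ by a factor $O(m\log N)$, and we do not know which is closer to the truth. Also, for finite $N$ we have proved only a polynomial bound on the time and working storage of an update. We do not know whether the new error bound is compatible with the $O(m\ell)$ update time of LA.
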